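# Bootstrapping Mean Squared Errors of Robust Small Area Estimators with Many Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the mean squared error (MSE) of outlier-robust predictors in the nested error model when both error distributions are unknown and the number $p$ of covariates may be proportional to the sample size $n$. The $k$ areas have bounded sample sizes, and the design is deterministic and satisfies an $\ell_1$–$\ell_2$ spread condition. The parameter estimator satisfies a continuity condition, which we verify for several standard estimators. We construct a bootstrap that is consistent in all but a vanishing fraction of the areas. Under finite fourth moments, it suffices that an explicit information number of the design diverges. If this number does not diverge, no MSE estimator is consistent for all area population sizes, even under normality. Finite variances suffice when $p\le n-k-cn$ for some $c>0$, and the result can fail at $p=n-k$. The two distributions need not be identifiable.

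**Keywords:** Small area estimation; Bootstrap; Mean squared error; Linear mixed model; High-dimensional regression

## 1 Introduction

Small area estimators combine a few observations from each area with a regression fitted to all areas; see Rao & Rao (2026) for a survey. The empirical best linear unbiased predictor (EBLUP) is sensitive to outliers, so Fellner (1986), Sinha & Rao (2009), Jiongo et al. (2013) and Chambers et al. (2014) proposed predictors that limit the influence of large residuals. Their MSE is harder to estimate. For the EBLUP it is determined to first order by two variances, and Hall & Maiti (2006) obtained a distribution-free bootstrap by matching moments. For a robust predictor, the leading term already depends on the shapes of the distributions.

Jiongo & Nguimkeu (2016, Theorem 2) give a consistency theorem for a residual bootstrap estimator of the MSE of the Sinha–Rao predictor. They keep $p$ fixed and impose limit conditions on both the original and the bootstrap estimating equations. Their distributions come from a stable family and have finite variances, which leaves only the normal laws.

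When $p/n$ does not vanish, residual resampling is unreliable even in ordinary regression (Bickel & Freedman 1983; El Karoui & Purdom 2018). El Karoui and Purdom proposed deconvolving leave-one-out residuals, using a Gaussian or elliptical model for the covariates. Lei et al. (2018) proved asymptotic normality for fixed designs and strongly convex losses, and left general variance estimation open. Chatterjee et al. (2008) allow a slowly growing dimension in mixed models, for the EBLUP under normality. We know of no published consistency theorem for the MSE of robust small area predictors with $p$ proportional to $n$.

This paper determines when consistent estimation is possible, for bounded area sample sizes and spread designs. The answer is governed by a number $\mathcal I_k$ computed from the design.

* If $\mathcal I_k\to\infty$ and fourth moments are finite, a new bootstrap is consistent in all but $o(k)$ areas, for every parameter estimator that is regular in the sense of Section 2.3. Second moments suffice if $\mathcal I_k$ has order $n$, as it does when $p\le n-k-cn$. For fixed $p$, mild further conditions give consistency uniformly over all areas (Theorem 1).
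* If $\mathcal I_k\not\to\infty$, no method is consistent for all area population sizes, even if the distributions are known to be normal (Theorem 2). This can happen at $p=n-k$.
* The Jiongo–Nguimkeu bootstrap can fail under normality for every limit of $p/k$ in $(0,1)$ (Proposition 1).

Regular estimators include the exact solution of Fellner's equations for a strictly increasing influence function. They also include any fixed number of scoring steps for the Sinha–Rao equations, if a positive fraction of areas have two or more sampled units. The exact Sinha–Rao root is covered when $p=o(n)$ and the root is well separated. Unlike Jiongo and Nguimkeu, we require bounded area sample sizes and a monotone influence function.

The deconvolution idea is that of El Karoui and Purdom. To use it without a covariate model, we build residuals from the Kashin representations of Lyubarskii & Vershynin (2010). The resulting distribution estimates may be inconsistent. An identity of Kotlarski (1967) type, in the form used by Evdokimov & White (2012), shows that they still give the right MSE.

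Section 2 sets out the model and assumptions. Section 3 describes the bootstrap and proves the two theorems. Section 4 gives examples, Section 5 concludes, and Section 6 proves the lemmas.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|a\|_n=\|a\|/\sqrt n$. Limits are taken as $k\to\infty$. Positive constants $c,C$ do not depend on $k$ and may change between occurrences.

### 2.1 Underlying Model

The population follows the model
$$y_{ij}=x_{ij}^\top\beta+v_i+e_{ij},\qquad i=1,\dots,k,\quad j=1,\dots,N_i. \tag{1}$$
The $v_i$ have law $F_v$ and the $e_{ij}$ have law $F_e$. They are all independent, with mean zero and finite variances $\sigma_v^2,\sigma_e^2$. The pair $F=(F_v,F_e)$ is fixed, while the design, $p$ and $\beta$ may depend on $k$. The characteristic functions are $\varphi_v$ and $\varphi_e$.

Sampling is noninformative, and the sampled units are labelled $j\le n_i$. Put $n=\sum n_i$, $f_i=n_i/N_i$ and $J_m=\#\{i:n_i\ge m\}$. The target is the area mean $\bar Y_i$. The mean $\bar x_{ic}$ of the nonsampled covariates is known.

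The sample is $y=X\beta+u$ with $u=Zv+e$, where $Z$ is the $n\times k$ matrix of area indicators. A subscript $i$ selects the rows of area $i$. For $\delta=(\delta_v,\delta_e)$ put $V_\delta=\delta_vZZ^\top+\delta_eI$, and let $V$ be the covariance matrix of $u$.

Let $H$ be the orthogonal projection on the column space of $X$, and let $R=I-H$. Let $\lambda_1,\dots,\lambda_{n-p}$ be the eigenvalues of $RZZ^\top R$ on the range of $R$, with mean $\bar\lambda$. Define
$$A=R(ZZ^\top-\bar\lambda I)R,\qquad \mathcal I_k=\|A\|_F^2=\sum_l(\lambda_l-\bar\lambda)^2 .$$
We use the quadratic unbiased estimators (C. R. Rao 1971)
$$s_v^2=\frac{y^\top Ay}{\mathcal I_k},\qquad s_e^2=\frac{y^\top Ry}{n-p}-\bar\lambda s_v^2, \tag{2}$$
and write $\tilde\sigma_v^2,\tilde\sigma_e^2$ for their positive parts.

### 2.2 Robust Estimation

Fix an influence function $\psi$ and a compact rectangle $\Delta\subset(0,\infty)^2$. For $r\in\mathbb R^m$ and $\delta\in\Delta$, let $g(r;\delta)$ be the midpoint of the set of roots $v$ of
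$$\delta_e^{-1/2}\sum_{j=1}^m\psi\{\delta_e^{-1/2}(r_j-v)\}-\delta_v^{-1/2}\psi(\delta_v^{-1/2}v)=0. \tag{3}$$
Let $\hat\theta=(\hat\beta,\hat\delta)$ be an equivariant estimator, so that $\hat\beta(y+Xb)=\hat\beta(y)+b$ and $\hat\delta(y+Xb)=\hat\delta(y)\in\Delta$. The robust predictor is
$$\hat Y_i=f_i\bar y_i+(1-f_i)T_i(y),\qquad T_i(y)=\bar x_{ic}^\top\hat\beta+g(y_i-X_i\hat\beta;\hat\delta), \tag{4}$$
where $\bar y_i$ is the sample mean.

If the errors in (1) have laws $G=(G_v,G_e)$, equivariance shows that the MSE is
$$M_i(G)=(1-f_i)^2\Big[E_G\{T_i(u)-v_i\}^2+\frac{\operatorname{var}(G_e)}{N_i-n_i}\Big]. \tag{5}$$
We wish to estimate $M_i(F)$.

There are two standard ways to obtain $\hat\theta$. Given $\hat\delta$ and $\rho(t)=\int_0^t\psi$, Fellner's equations are the first-order conditions for minimizing
$$\sum_{i,j}\rho\{\hat\delta_e^{-1/2}(y_{ij}-x_{ij}^\top\beta-v_i)\}+\sum_i\rho(\hat\delta_v^{-1/2}v_i) \tag{6}$$
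over $(\beta,v)$. The Sinha–Rao equations are $S_1=0$ and $S_2=0$, where
$$S_1=X^\top V_\delta^{-1}q,\qquad S_{2l}=q^\top V_\delta^{-1}V_lV_\delta^{-1}q-c_\psi\operatorname{tr}(V_\delta^{-1}V_l),\quad l=1,2. \tag{7}$$
Here $V_1=ZZ^\top$, $V_2=I$, $c_\psi=E\psi^2\{N(0,1)\}$, and $q=\omega\psi\{(y-X\beta)/\omega\}$ coordinatewise, with $\omega^2=\delta_v+\delta_e$.

A *scoring step* for (7) adds $(X^\top V_\delta^{-1}X)^{-1}S_1$ to $\beta$. It replaces $\delta$ by the point of $\Delta$ nearest to $\delta+\Gamma_\delta^{-1}S_2$, where $(\Gamma_\delta)_{ll'}=c_\psi\operatorname{tr}(V_\delta^{-1}V_lV_\delta^{-1}V_{l'})$.

### 2.3 Asymptotic Properties of the Robust Parameter Estimator

**Assumption A0.** The function $\psi$ is odd, bounded and Lipschitz. It is either strictly increasing or Huber's function $\min\{b,\max(-b,t)\}$ with $b>0$.

**Assumption A1.** For a fixed $\bar m$, we have $1\le n_i\le\bar m$ and $N_i>n_i$.

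**Assumption A2.** The matrix $X$ has full column rank and, for a fixed $K$ and all $b\in\mathbb R^p$,
$$\|Xb\|\le Kn^{-1/2}\|Xb\|_1,\qquad \sum_i(\bar x_{ic}^\top b)^2\le K^2\|Xb\|^2 .$$

**Assumption A3.** Either (i) $\mathcal I_k\to\infty$ and $F_v,F_e$ have finite fourth moments, or (ii) $\liminf\mathcal I_k/n>0$.

The first inequality in A2 says that no fitted vector is concentrated on a few units. Related spread conditions were used for Huber regression by d'Orsi et al. (2021). The second inequality limits extrapolation. Both hold in the classical setting:
$$p\text{ is fixed, the }x_{ij}\text{ and }\bar x_{ic}\text{ are bounded, and }\lambda_{\min}(X^\top X/n)\ge c. \tag{8}$$
Indeed, (8) bounds $\|Xb\|_\infty$ and $|\bar x_{ic}^\top b|$ by $C\|Xb\|_n$, and $\|Xb\|^2\le\|Xb\|_\infty\|Xb\|_1$. Section 4 gives examples with $p$ proportional to $n$.

Call a sequence $(u,u')$ a *close pair* if:

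* $u$ is distributed as the error vector under $F$;
* $u'$ is distributed as the error vector under centred laws $G_k$ whose variances converge to those of $F$;
* for each $k$, either $G_k=F$ or both laws in $G_k$ have fourth moments at most $\sqrt{\mathcal I_k}$;
* $E\|u'-u\|_n^2\to0$.

Put $d(\theta,\theta')=\|X(\beta-\beta')\|_n+\|\delta-\delta'\|$. An equivariant estimator is *regular* if
$$\|X\hat\beta(y)\|_n\le C(1+\|y\|_n)\quad\text{for all }y, \tag{9}$$
and $d\{\hat\theta(u),\hat\theta(u')\}\xrightarrow{p}0$ for every close pair. This is a variant of the resistance of Boente et al. (1987). It does not require $\hat\beta$ to be consistent.

**Assumption A4.** The estimator $\hat\theta$ is regular. If $\psi$ is Huber's function, then with probability tending to one $(\hat\delta_e/\hat\delta_v)^{1/2}$ is at distance at least $c$ from $\{1,\dots,\bar m\}$.

The last condition excludes the ratios at which (3) can have several roots.

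**Lemma 1.** *Under A1 and A2, for large $k$,*
$$n-p\ge cn,\qquad \bar\lambda\ge c,\qquad c(n-k-p)\le\mathcal I_k\le\bar m^2J_2 .$$
*If A3 also holds, then $(s_v^2,s_e^2)\xrightarrow{p}(\sigma_v^2,\sigma_e^2)$ when (2) is computed from either member of a close pair.*

In particular, $p\le n-k-cn$ implies A3(ii).

To treat the exact root of (7), put $\hat N(\theta;y)=\|HV_\delta^{-1}q\|_n+\|S_2\|/n$. This vanishes exactly at the roots. Let $N(\theta)$ be the same expression with $q$ and $S_2$ replaced by their expectations when $y=u$.

Fix $C_0>1$ and put $\Theta=\{\theta:\|X\beta\|_n\le C_0+1,\ \delta\in\Delta\}$. The root is *well separated* if there are $\theta_R=\theta_{R,k}\in\Theta$ with $\|X\beta_R\|_n\le C_0-1$ and $N(\theta_R)\to0$ such that, for every $\varepsilon>0$,
$$\liminf_k\ \inf\{N(\theta):\theta\in\Theta,\ d(\theta,\theta_R)\ge\varepsilon\}>0 .$$

**Lemma 2.** *Under A0–A3 the following estimators are regular.*

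*(a) Least squares for $\beta$, with the point of $\Delta$ nearest to $(s_v^2,s_e^2)$.*

*(b) The minimizer of (6), if $\psi$ is strictly increasing and $\hat\delta$ comes from a regular estimator.*

*(c) Any fixed number of scoring steps from a regular estimator, if $n-k\ge cn$.*

*(d) An equivariantly chosen minimizer of $\hat N(\theta;y)$ over $\|X\beta-Hy\|_n\le C_0$ and $\delta\in\Delta$, if $p=o(n)$ and the root is well separated.*

The proofs are in Section 6.

## 3 The MSE Bootstrap Estimator

We first form residuals whose difference from the true errors is approximately normal. We then remove the normal part and choose two pools from which to resample.

### 3.1 Description of the Bootstrap Method

Let $\Phi_m^G$ be the characteristic function of $(v+e_1,\dots,v+e_m)$ under $G$. Thus
$$\Phi_m^F(t)=\varphi_v(t_1+\dots+t_m)\prod_j\varphi_e(t_j).$$
Ties in the minimizations below are broken measurably.

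**Step 1.** For each sampled unit, solve the linear program
$$w_{ij}=\arg\min\{\|w\|_\infty:\ w\in\mathbb R^n,\ X^\top w=x_{ij}\}.$$

**Step 2.** For each $m\ge2$ with $J_m>0$, take the first $m$ units of every area with $n_i\ge m$. Stack their responses in $y^{(m)}$ and their weights $w_{ij}^\top$ in the $mJ_m\times n$ matrix $W$. Let $\Pi$ project on the eigenvectors of $WW^\top$ with eigenvalues above $\sqrt{J_m}$. Put
$$B=(I-\Pi)W,\qquad r=(I-\Pi)(y^{(m)}-Wy).$$
With $\tilde V=\tilde\sigma_v^2ZZ^\top+\tilde\sigma_e^2I$, compute
$$\hat\Phi_m(t)=\frac1{J_m}\sum_{i:\,n_i\ge m}\exp\Big(\mathrm i\,t^\top r_i+\tfrac12t^\top B_i\tilde VB_i^\top t\Big).$$

**Step 3.** Let $\gamma_m$ be the standard normal law on $\mathbb R^m$. Put $\pi_2=1$ and $\pi_m=J_m/k$ for $m\ge3$. Choose $\hat G=(\hat G_v,\hat G_e)$ to minimize
$$Q(G)=\sum_{m\ge2}\pi_m\int\min\{1,|\hat\Phi_m-\Phi_m^G|\}\,d\gamma_m .$$
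Each of $G_v,G_e$ ranges over empirical laws of $k$ real numbers with mean zero and fourth moment at most $\sqrt{\mathcal I_k}$. Their variances are at most $\tilde\sigma_v^2$ and $\tilde\sigma_e^2$, respectively. The minimum exists by compactness.

**Step 4.** Draw $v_i^*$ from $\hat G_v$ and $e_{ij}^*$ from $\hat G_e$, all independently. Form the population $y_{ij}^*=x_{ij}^\top\hat\beta+v_i^*+e_{ij}^*$ and its area means $\bar Y_i^*$. Compute the predictors $\hat Y_i^*$ from its sampled units.

**Step 5.** Report
$$\widehat{\mathrm{MSE}}_i=E_*(\hat Y_i^*-\bar Y_i^*)^2=M_i(\hat G),$$
where $E_*$ is the bootstrap expectation.

Steps 4 and 5 are those of Jiongo and Nguimkeu. Only the pools differ.

### 3.2 Validity of the Bootstrap Estimator

The proof uses three lemmas, proved in Section 6. The first recovers the joint law of the errors within an area.

**Lemma 3.** *Assume A1–A3. Along any subsequence on which $J_m\to\infty$, we have $\hat\Phi_m(t)\xrightarrow{p}\Phi_m^F(t)$ for every $t$.*

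This law need not determine $F$. For example, if $\varphi_e$ has bounded support, the data carry no information on $\varphi_v$ far from the origin. The next lemma shows that it does determine what enters (5).

**Lemma 4.** *Let $G$ be a pair of centred laws with finite variances, and suppose $\Phi_m^G=\Phi_m^F$ for some $m\ge2$. Then $G$ and $F$ have the same variances. For each $m'\le m$, they give the same law to $(v+e_j)_{j\le m'}$ and the same conditional expectation of $v$ given this vector. If $\varphi_e$ has no real zero, then $G=F$.*

**Lemma 5.** *Assume A0–A2 and A4. For a close pair, put $\epsilon_i^2=E\{T_i(u')-T_i(u)\}^2$. For each $\varepsilon>0$, only $o(k)$ areas have $\epsilon_i>\varepsilon$. If (8) holds and $\max_iE\|u_i'-u_i\|^2\to0$, then $\max_i\epsilon_i\to0$.*

Let $d_2$ be the Mallows distance, the least root mean square difference over all couplings of two laws. Convergence in $d_2$ is equivalent to weak convergence together with convergence of second moments (Bickel & Freedman 1981, Lemma 8.3).

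**Theorem 1.** *Assume A0–A4, and put $D_i=|\widehat{\mathrm{MSE}}_i-M_i(F)|$.*

*(a) For every $\varepsilon>0$,*
$$k^{-1}\#\{i:D_i>\varepsilon\}\xrightarrow{p}0. \tag{10}$$

*(b) Assume also (8). Suppose that the proportion of areas having the largest sample size is bounded away from zero, or that $\varphi_e$ has no real zero. Then $\max_iD_i\xrightarrow{p}0$.*

*(c) If $\varphi_e$ has no real zero, (a) and (b) also hold with $D_i$ replaced by the $d_2$ distance between the bootstrap law of $\hat Y_i^*-\bar Y_i^*$ and the law of $\hat Y_i-\bar Y_i$.*

**Proof.** *Reduction to deterministic pools.* Let $Q_0(G)$ be $Q(G)$ with $\Phi_m^F$ in place of $\hat\Phi_m$. By the triangle inequality, $|Q(G)-Q_0(G)|\le Q(F)$ for all $G$.

Lemma 1 and A3 give $J_2\to\infty$. For $m\ge3$, the weight $\pi_m$ tends to zero along any subsequence on which $J_m$ is bounded. Lemma 3 and dominated convergence therefore give $Q(F)\xrightarrow{p}0$.

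There is a feasible pair $G^0$ with $Q_0(G^0)\xrightarrow{p}0$. To construct it, average the quantile function of $F_v$ over $k$ equal intervals, truncate at $\pm\mathcal I_k^{1/8}/2$, and recentre. These operations do not increase the variance, and the result converges to $F_v$. If $\sigma_v>0$, multiply by $\min(1,\tilde\sigma_v/\sigma_v)$, which tends to one in probability. Treat $F_e$ in the same way. It follows that
$$Q_0(\hat G)\le Q_0(G^0)+2Q(F)\xrightarrow{p}0 .$$

Hence, for some deterministic $\eta_k\to0$, with probability tending to one $\hat G$ belongs to the following class. It consists of the centred pairs with $Q_0\le\eta_k$, variances at most $\sigma_v^2+\eta_k$ and $\sigma_e^2+\eta_k$, and fourth moments at most $\sqrt{\mathcal I_k}$. It suffices to prove the conclusions with $\hat G$ replaced by an arbitrary deterministic sequence $G_k$ from these classes. We may pass to subsequences.

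*The limit of the pools.* By tightness, suppose that $G_k\to G$ weakly and that every $J_m/k$ converges. The laws in $G$ are centred, because second moments are bounded.

Let $m_0\ge2$ be the largest $m$ with $\lim\pi_m>0$. Since $Q_0(G_k)\to0$, we have $\Phi_{m_0}^G=\Phi_{m_0}^F$. By Lemma 4, $G$ has the same variances as $F$. Fatou's lemma and the variance constraints now show that the variances of $G_k$ converge to these values. Thus $G_k\to G$ in $d_2$.

Only $o(k)$ areas have $n_i>m_0$. If $\varphi_e$ has no zero, then $G=F$, and we reset $m_0=\bar m$.

*Coupling.* Construct errors $(v^\circ,e^\circ)$ and $(v^*,e^*)$, independently across areas, with the starred errors following $G_k$.

* If $n_i\le m_0$, let $(v_i^\circ,e_i^\circ)$ follow $G$. Couple each coordinate optimally with its starred counterpart, independently across coordinates.
* If $n_i>m_0$, let $(v_i^\circ,e_i^\circ)$ follow $F$, independently of the starred errors.

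By Lemma 4, $u^\circ=Zv^\circ+e^\circ$ has exactly the law of $u$. Also $E\|u^*-u^\circ\|_n^2\to0$, so $(u^\circ,u^*)$ is a close pair.

By independence across areas, $E(v_i^\circ\mid u^\circ)=E(v_i^\circ\mid u_i^\circ)$. Lemma 4 shows that this is the same function as under $F$, and that $E(v_i^\circ)^2=\sigma_v^2$. Expanding the square gives
$$a_i:=E\{T_i(u^\circ)-v_i^\circ\}^2=E_F\{T_i(u)-v_i\}^2 .$$

Put $a_i^*=E\{T_i(u^*)-v_i^*\}^2$ and $\kappa_i=\epsilon_i+\{E(v_i^*-v_i^\circ)^2\}^{1/2}$, with $\epsilon_i$ as in Lemma 5. Minkowski's inequality gives
$$|a_i^*-a_i|\le\kappa_i(2\sqrt{a_i}+\kappa_i).$$
By Lemma 5, for each $\varepsilon>0$ only $o(k)$ of the $\kappa_i$ exceed $\varepsilon$. By A2, (9) and the bound $|g(r;\delta)|\le\|r\|_\infty$ of Section 6, we have $k^{-1}\sum a_i\le C$. Since $\operatorname{var}(G_{k,e})\to\sigma_e^2$, part (a) follows from (5) and Markov's inequality.

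Under the conditions of (b), eventually no area has $n_i>m_0$. Lemma 5 then gives $\max\kappa_i\to0$, while (8) and (9) give $\max a_i\le C$. This proves (b).

For (c), we have $G=F$. Couple the nonsampled errors optimally as well. The distance in area $i$ is then at most $\kappa_i+d_2(G_{k,e},F_e)$. ∎

### 3.3 Necessity of the Information Condition

**Theorem 2.** *Assume A1 and A2, and suppose $\mathcal I_k\not\to\infty$. Consider any predictor (4) with finite MSE whose $\hat\theta$ does not involve the $N_i$. No estimator of its MSE satisfies (10) for all normal $F$, all sequences $\beta$, and both choices $N_i\equiv n_i+1$ and $N_i\equiv n_i+2$, with the $\bar x_{ic}$ held fixed.*

**Proof.** The law of the sample is the same for the two choices of $N_i$. Mark the choices by superscripts. By (5),
$$2\Big\{\frac{M_i^{(1)}(G)}{(1-f_i^{(1)})^2}-\frac{M_i^{(2)}(G)}{(1-f_i^{(2)})^2}\Big\}=\operatorname{var}(G_e). \tag{11}$$
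Suppose that an estimator as described exists. Substitute it in (11) and take the median over $i$. Since $1-f_i\ge1/(\bar m+1)$, this gives an estimator $\check\sigma^2$ that is consistent for $\sigma_e^2$ under each normal $F$. The consistency is uniform in $\beta$, because the sequence $\beta$ is arbitrary.

Pass to a subsequence on which $\mathcal I_k\le C$. By Lemma 1, $c_0\le\bar\lambda\le\bar m$ for some $c_0>0$. Let $P_{a,b}$ be the law of $y$ when $F$ is normal with variances $(a,b)$ and $X\beta\sim N(0,n^2H)$ independently of $u$. Put
$$\alpha_k(a,b)=P_{a,b}(|\check\sigma^2-b|\ge c_0/2).$$
Then $\alpha_k(a,b)\to0$ for each $a,b>0$.

For $s\in[1,2]$, compare the variances $(2,s)$ and $(1,s+\bar\lambda)$. The two covariance matrices of $Ry$ have common eigenvectors. Their eigenvalues on the range of $R$ lie in $[1,2\bar m+2]$ and differ by $\lambda_l-\bar\lambda$. The Kullback–Leibler divergence is therefore at most $C\mathcal I_k$, which is bounded. The inequality $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ bounds the total variation distance between the laws of $Ry$ by $1-c$.

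Given $u$, the law of $Hy$ is within $\|Hu\|/n$ of $N(0,n^2H)$ in total variation. Thus $P_{2,s}$ and $P_{1,s+\bar\lambda}$ are at distance at most $1-c+o(1)$, uniformly in $s$. For large $k$ this gives
$$\alpha_k(2,s)+\alpha_k(1,s+\bar\lambda)\ge c/2 .$$
Integrating over $s$,
$$\int_1^2\alpha_k(2,b)\,db+\int_1^{2+\bar m}\alpha_k(1,b)\,db\ge c/2 .$$
This contradicts dominated convergence. ∎

Within A0–A2 and A4, and for laws with finite fourth moments, the condition $\mathcal I_k\to\infty$ is therefore both necessary and sufficient.

## 4 Examples

### 4.1 Gaussian Covariates

Let $n_i=m$, $N_i=N>m$ and $x_{ij}^\top=(1,\alpha_i^\top+\zeta_{ij}^\top)$. Here $\alpha_i\sim N(0,\Sigma)$ with $\|\Sigma\|\le C$, and $\zeta_{ij}\sim N(0,I_{p-1})$. These vectors are independent of each other and of the errors. The MSE is conditional on the design.

**Lemma 6.** *If $p\le(1-c)n$, this design satisfies A2 with a fixed $K$, with probability tending to one.*

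**Corollary 1.** *In this design let $m\ge2$ and $p\le(1-c)(n-k)$. Let $\psi$ satisfy A0 and be strictly increasing, and let $\hat\theta$ be constructed as in Lemma 2(a)–(c), starting from (a). Randomly relabel the areas before Step 1. For every $F$ with finite variances and every fixed area $i$,*
$$\widehat{\mathrm{MSE}}_i-M_i(F)\xrightarrow{p}0 .$$

**Proof.** By Lemmas 1 and 2, Theorem 1 applies to every sequence of such designs satisfying A2 with a given $K$. It therefore holds uniformly over those designs. By Lemma 6, (10) holds unconditionally. The $D_i$ are exchangeable, so $\Pr(D_i>\varepsilon)$ is the expectation of the proportion in (10). ∎

### 4.2 A Design with $p=n-k$

Kashin's (1977) theorem gives, for each $k$, an orthogonal $k\times k$ matrix $O$ such that $\|b\|_1+\|Ob\|_1\ge c\sqrt k\|b\|$ for all $b$. Take $n_i=2$ and $p=k$, and define
$$x_{i1}^\top b=b_i+(Ob)_i,\qquad x_{i2}^\top b=b_i-(Ob)_i,\qquad \bar x_{ic}^\top b=b_i .$$
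Then $\|Xb\|=2\|b\|$ and $\|Xb\|_1\ge\|b\|_1+\|Ob\|_1$, so A2 holds.

The range of $R$ consists of the vectors $z$ with $z_{i1}=a_i-(Oa)_i$ and $z_{i2}=a_i+(Oa)_i$. They satisfy $\|Z^\top z\|^2=4\|a\|^2=\|z\|^2$. Every $\lambda_l$ therefore equals one, and $\mathcal I_k=0$. By Theorem 2, the sufficient condition $p\le n-k-cn$ cannot be relaxed to $p\le n-k$.

### 4.3 The Residual Bootstrap

Jiongo and Nguimkeu take as their error pool the centred values of $\hat u_{ij}-\hat\tau_i\bar{\hat u}_i$. Here $\hat u$ is the maximum likelihood residual vector, $\bar{\hat u}_i$ is its mean in area $i$, and $(1-\hat\tau_i)^2=\hat\sigma_e^2/(\hat\sigma_e^2+n_i\hat\sigma_v^2)$.

**Proposition 1.** *For each $\kappa\in(0,1)$ there are designs with $n_i=2$ and $p/k\to\kappa$ that satisfy A1, A2 and A3(ii) and have the following property. For normal $F$ with positive variances and any predictor (4) satisfying A0 and (9), with $\hat\theta$ not involving the $N_i$, their MSE estimator violates (10) for $N_i\equiv3$ or for $N_i\equiv4$.*

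**Proof.** By Lemma 6 with $m=1$, choose a full-rank $k\times(p-1)$ matrix $U$, with rows $U_i$, such that $\|Ub\|\le Kk^{-1/2}\|Ub\|_1$ for all $b$. Put
$$x_{i1}^\top=(1,U_i),\qquad x_{i2}^\top=(1,-U_i),\qquad \bar x_{ic}^\top=(1,0).$$
For $b=(b_0,b_1)$ we have $\|Xb\|_1\ge k|b_0|+\|Ub_1\|_1$ and $\|Xb\|^2=2kb_0^2+2\|Ub_1\|^2$. Thus A2 holds, and Lemma 1 gives A3(ii).

The likelihood factors into within-area sums and differences. With probability tending to one the constraint $\hat\sigma_v^2\ge0$ is inactive, and
$$\hat\sigma_e^2\xrightarrow{p}(1-\kappa)\sigma_e^2 .$$
On that event the pool has mean zero. Its within-area and between-area sums of squares both equal $k\hat\sigma_e^2$, so its variance is $\hat\sigma_e^2$. If (10) held for both population sizes, (11) would force $\hat\sigma_e^2\xrightarrow{p}\sigma_e^2$, a contradiction. ∎

## 5 Concluding Remarks

For spread designs with bounded area sample sizes, the MSE of a regular robust predictor can be estimated under unknown laws with finite fourth moments whenever it can be estimated under normality. Here estimation means (10), for all area population sizes. The bootstrap achieves this without needing to identify the two laws.

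Several questions remain. For deterministic designs with growing $p$, our conclusion allows $o(k)$ exceptional areas. We have not treated unbounded area sample sizes, or the exact root of (7) when $p$ is proportional to $n$. The results give no rates, Step 3 is a nonconvex problem, and we have not studied finite-sample performance.

## 6 Appendix: Proofs

Throughout, A1 gives $k\le n\le\bar mk$ and $\|V\|\le C$.

### Proof of Lemma 1

Let $a$ be a coordinate vector or a column of $Z$. By A2,
$$\|Ha\|\le Kn^{-1/2}(\|a\|_1+\|Ra\|_1)\le K\bar mn^{-1/2}+K\|Ra\| .$$
Since $1\le\|Ha\|+\|Ra\|$, we get $\|Ra\|\ge1/(2K+2)$ for large $k$. Summing squares gives $n-p=\operatorname{tr}R\ge cn$ and $\operatorname{tr}(Z^\top RZ)\ge ck$. Hence $\bar\lambda\ge c$.

At least $n-p-k$ of the $\lambda_l$ vanish, which gives the lower bound on $\mathcal I_k$. For the upper bound,
$$\mathcal I_k\le\sum_l(\lambda_l-1)^2\le\|ZZ^\top-I\|_F^2=\sum_in_i(n_i-1)\le\bar m^2J_2 .$$

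Since $\operatorname{tr}A=0$ and $\operatorname{tr}(AZZ^\top)=\mathcal I_k$, the estimators (2) are unbiased under any centred laws with finite variances. Both $u^\top Au$ and $u^\top Ru$ are quadratic forms in the independent coordinates of $(v,e)$. Their matrices have bounded operator norms and squared Frobenius norms $O(\mathcal I_k)$ and $O(n)$.

If fourth moments are $O(\sqrt{\mathcal I_k})$, the variances of $s_v^2$ and $s_e^2$ are therefore $O(\mathcal I_k^{-1/2})$. This covers A3(i) and the case $G_k\ne F$.

Under $F$ and A3(ii), the off-diagonal part of each form has variance $O(n)$. The centred diagonal part is a sum, with bounded weights, of the integrable variables $v_i^2-\sigma_v^2$ and $e_{ij}^2-\sigma_e^2$. Truncation shows that it is $o_p(n)$. ∎

### Proof of Lemma 2

**(a)** We have $\|Hy\|_n\le\|y\|_n$ and $\|H(u-u')\|_n\le\|u-u'\|_n$. Lemma 1 handles the variance estimates.

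**(b)** The criterion (6) is strictly convex and coercive, so it has a unique minimizer, which is equivariant. Put
$$z=(y-X\hat\beta-Z\hat v,\,-\hat v)\in\mathbb R^{n+k}.$$
Compare the minimum with the value at $(0,0)$, using $\psi(1)(|t|-1)\le\rho(t)\le C|t|$. This gives $\|z\|_1\le C(n+\|y\|_1)$, and hence the same bound for $\|X\hat\beta\|_1$. Now A2 gives (9).

Each $\hat v_i$ solves (3) with $r=y_i-X_i\hat\beta$, so $|\hat v_i|\le\|y_i-X_i\hat\beta\|_\infty$. Therefore $\|z\|_n\le C(1+\|y\|_n)$.

Let $\Psi_\delta(z)$ have coordinates $\sigma^{-1}\psi(z_l/\sigma)$, where $\sigma^2=\delta_e$ in the first $n$ coordinates and $\sigma^2=\delta_v$ in the rest. The first-order conditions say that $\Psi_{\hat\delta}(z)$ is orthogonal to every vector $(Xb+Za,a)$.

Let $z,\delta$ and $z',\delta'$ correspond to a close pair $u,u'$. Orthogonality gives
$$(z-z')^\top\{\Psi_\delta(z)-\Psi_{\delta'}(z')\}=(u-u',0)^\top\{\Psi_\delta(z)-\Psi_{\delta'}(z')\}=o_p(n),$$
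because $\psi$ is bounded. Also $\|\Psi_\delta(z')-\Psi_{\delta'}(z')\|_n\le C\|\delta-\delta'\|\,\|z'\|_n=o_p(1)$. Hence
$$n^{-1}(z-z')^\top\{\Psi_\delta(z)-\Psi_\delta(z')\}\xrightarrow{p}0 .$$

Every summand is nonnegative. By strict monotonicity, it is at least some $c(\varepsilon,L)>0$ when $|z_l|,|z_l'|\le L$ and $|z_l-z_l'|\ge\varepsilon$. The number of coordinates at which $|z_l|$ or $|z_l'|$ exceeds $L$ is at most $(\|z\|^2+\|z'\|^2)/L^2$. Thus, for each $\varepsilon$, only $o_p(n)$ coordinates have $|z_l-z_l'|\ge\varepsilon$.

Cauchy–Schwarz now gives $\|z-z'\|_1=o_p(n)$. It follows that $\|X\{\hat\beta(u)-\hat\beta(u')\}\|_1=o_p(n)$, and A2 completes the proof.

**(c)** We have $\|q\|_\infty\le C$ and
$$\|q(\theta;y)-q(\theta';y')\|_n\le C\|y-y'\|_n+C(1+\|y-X\beta\|_n)\,d(\theta,\theta'). \tag{12}$$
The same bound holds for differences of $S_2/n$.

The matrix $X(X^\top V_\delta^{-1}X)^{-1}X^\top V_\delta^{-1}$ is bounded and Lipschitz in $\delta$, in operator norm. To see this, replace $X$ by an orthonormal basis of its column space.

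The matrix $\Gamma_\delta/n$ is Lipschitz in $\delta$, and
$$a^\top\Gamma_\delta a\ge c\|a_1ZZ^\top+a_2I\|_F^2=c\Big\{n(a_1+a_2)^2+a_1^2\sum_in_i(n_i-1)\Big\}\ge cn\|a\|^2,$$
since $n-k\ge cn$. Its inverse is therefore bounded and Lipschitz. A scoring step thus preserves equivariance, (9), and convergence for close pairs.

**(d)** The constraint gives (9). Fix $\theta\in\Theta$ and a unit vector $a$ in the column space of $X$. The variable $n^{-1/2}a^\top V_\delta^{-1}(q-Eq)$ is a sum of independent bounded area terms whose squared ranges sum to $O(1/n)$. The same is true of each coordinate of $(S_2-ES_2)/n$. Hoeffding's inequality gives tail bounds $2e^{-cn\varepsilon^2}$.

Take a union bound over a $1/2$-net of at most $5^p$ vectors $a$ and an $\eta$-net of at most $(C/\eta)^{p+2}$ points of $\Theta$. Since $p=o(n)$, (12) yields
$$\sup_{\theta\in\Theta}|\hat N(\theta;u)-N(\theta)|\xrightarrow{p}0 .$$
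By (12), the same holds for the other member $u'$ of a close pair.

We have $E\|Hu\|_n^2\le Cp/n$, so $\|Hu\|_n$ and $\|Hu'\|_n$ are $o_p(1)$. With probability tending to one, both minimization domains contain $\theta_R$ and lie in $\Theta$. Both minimizers then have $N(\hat\theta)=o_p(1)$. Separation shows that both are within $o_p(1)$ of $\theta_R$ in the distance $d$. ∎

### Proof of Lemma 3

Write $J=J_m$. Linear programming duality and A2 give
$$\|w_{ij}\|_\infty=\sup_{b\ne0}\frac{x_{ij}^\top b}{\|Xb\|_1}\le\frac K{\sqrt n}.$$
Every row and column of $W$ therefore has norm at most $K$, and $\|W\|_F^2\le K^2mJ$. Hence $\operatorname{tr}\Pi\le K^2m\sqrt J$.

Since $\Pi$ is a spectral projection, $WW^\top-BB^\top$ is positive semidefinite and $\|B\|^2\le\sqrt J$. In particular, the rows of $B$ have norm at most $K$. Moreover,
$$|B_{ll'}|\le K/\sqrt n+K\sqrt{\Pi_{ll}} .$$

Fix $t$. Put $b_i=B_i^\top t$ and $\eta_i=\|b_i\|_\infty$. The preceding bounds imply
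$$\|b_i\|\le C,\qquad \frac1J\sum_i\eta_i^2\to0,\qquad \sum_{i,i'}(b_i^\top Vb_{i'})^2\le C\|B\|^2\|B\|_F^2\le CJ^{3/2}. \tag{13}$$

The constraints in Step 1 remove $\beta$, so $r=u^{(m)}-\Pi u^{(m)}-Bu$. We have $E\|\Pi u^{(m)}\|^2\le C\sqrt J$, and $\|\tilde V-V\|\xrightarrow{p}0$ by Lemma 1. Consequently,
$$\hat\Phi_m(t)=\frac1J\sum_i\chi_i+o_p(1),\qquad \chi_i=\exp\big(\mathrm i\,t^\top u_i^{(m)}-\mathrm i\,b_i^\top u+\tfrac12b_i^\top Vb_i\big).$$
The $\chi_i$ are uniformly bounded.

Near zero, $\log\varphi_v(s)=-\sigma_v^2s^2/2+o(s^2)$, and likewise for $\varphi_e$. Hence there is a bounded nondecreasing function $\varrho$, with $\varrho(0+)=0$, for which
$$\big|Ee^{\mathrm i(h+a)^\top u}-Ee^{\mathrm ih^\top u}\,e^{-a^\top Va/2}\big|\le\varrho(\|a\|_\infty)$$
whenever $\|a\|\le C$ and $h$ is supported on at most two areas. For $h=0$, multiply the expansions. For general $h$, first set $a$ to zero on those areas, which changes it by $O(\|a\|_\infty)$ in norm, and use independence.

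Applying this bound gives $E\chi_i=\Phi_m^F(t)+O\{\varrho(\eta_i)\}$ and, for $i\ne i'$,
$$E\chi_i\bar\chi_{i'}=|\Phi_m^F(t)|^2\exp(b_i^\top Vb_{i'})+O\{\varrho(\eta_i+\eta_{i'})\}.$$
By (13), $E|J^{-1}\sum_i\chi_i-\Phi_m^F(t)|^2\to0$. ∎

### Proof of Lemma 4

Equality of the $m$-variate laws gives equality of their marginals. The covariance matrix of two coordinates determines both variances.

Since $\varphi_v'(0)=0$,
$$\Phi_2^F(s,-s)=|\varphi_e(s)|^2,\qquad \partial_1\Phi_2^F(s,-s)=\varphi_e'(s)\varphi_e(-s).$$
These identities determine the zero set $\mathcal N$ of $\varphi_e$, and the ratio $\varphi_e'/\varphi_e$ outside $\mathcal N$. Both are therefore the same under $G$ and $F$.

Let $u=(v+e_j)_{j\le m'}$, and consider the continuous function
$$\Lambda(t)=E(\mathrm i\,e_1e^{\mathrm it^\top u})=\varphi_e'(t_1)\,\varphi_v\Big(\sum_jt_j\Big)\prod_{j\ge2}\varphi_e(t_j).$$
If $t_1\notin\mathcal N$, it equals $\Phi_{m'}^F(t)\varphi_e'(t_1)/\varphi_e(t_1)$. If $t_1$ is interior to $\mathcal N$, it equals zero. These two cases cover a dense set of $t$, so $\Lambda$ is the same under $G$ and $F$.

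By uniqueness of Fourier transforms of finite signed measures, $E(e_1\mid u)$ is the same under both. So is $E(v\mid u)=u_1-E(e_1\mid u)$.

If $\mathcal N$ is empty, the logarithmic derivative determines $\varphi_e$, and then $\varphi_v=\Phi_1^F/\varphi_e$. ∎

### Proof of Lemma 5

*Properties of $g$.* The left side of (3) is continuous and nonincreasing in $v$. Its roots form a nonempty closed interval inside $[-\|r\|_\infty,\|r\|_\infty]$.

If $\|r'-r\|_\infty\le\eta$, its value at $(r',v+\eta)$ is at most its value at $(r,v)$. By this and the symmetric inequality, both endpoints of the interval move by at most $\eta$. Therefore
$$|g(r;\delta)|\le\|r\|_\infty,\qquad |g(r';\delta)-g(r;\delta)|\le\|r'-r\|_\infty .$$

The root is unique if $\psi$ is strictly increasing. For Huber's function, on an interval of roots every term must be saturated, which forces $(\delta_e/\delta_v)^{1/2}\in\{1,\dots,\bar m\}$. Limits of roots are roots, so $g$ is continuous wherever the root is unique. By A4 and compactness,
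$$\Omega_L=\max_{m\le\bar m}\ \sup_{r\in\mathbb R^m,\ \|r\|_\infty\le L}|g\{r;\hat\delta(u')\}-g\{r;\hat\delta(u)\}|\xrightarrow{p}0$$
for each $L$. Since $\Omega_L\le2L$, there is a sequence $L_k\to\infty$ with $E\Omega_{L_k}^2\to0$.

*Large fitted values.* Put $\mu(y)=X\hat\beta(y)$. The variables $\|u\|_n^2$ are uniformly integrable, being averages of identically distributed integrable variables. Regularity and (9) therefore give, for every close pair,
$$E\|\mu(u')-\mu(u)\|_n^2\to0. \tag{14}$$
Let $\bar\mu=E\mu(u)$ and $\xi=\mu(u)-\bar\mu$. We claim that, for any sequence $L\to\infty$,
$$n^{-1}\sum_lE\big[\xi_l^2\,1\{|\xi_l|>L\}\big]\to0. \tag{15}$$

Let $s_l$ be $\xi_l$ rounded towards zero if $|\xi_l|>L$, and zero otherwise. Then $|s_l|\le|\xi_l|$, and $s_l\xi_l\ge\frac12\xi_l^21\{|\xi_l|>L\}$ for $L\ge1$. Also $n^{-1}\sum E|s_l|\le C/L$.

The Shannon entropy of an integer-valued variable $S$ is at most $aE|S|+\log\sum_{j\in\mathbb Z}e^{-a|j|}$ for every $a>0$. Taking $a=\sqrt L$ and using subadditivity shows that the entropy of the vector $s$ is $o(n)$.

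We use Marton's (1986) inequality; see also Boucheron et al. (2013, Chapter 8). It states that a product law $P$ on $k$ factors and any law $P'$ can be coupled so that the expected number of unequal factors is at most $\{k\,\mathrm{KL}(P'\|P)/2\}^{1/2}$.

Apply it with the areas as factors, $P$ the law of $u$, and $P'$ the conditional law of $u$ given $s$. The average divergence is the entropy of $s$. We obtain a copy $u''$ of $u$, independent of $s$, that differs from $u$ in $o(k)$ areas on average. Uniform integrability of the $\|u_i\|^2$ shows that $(u,u'')$ is a close pair.

Independence gives $Es^\top\{\mu(u'')-\bar\mu\}=0$. Hence
$$n^{-1}Es^\top\xi=n^{-1}Es^\top\{\mu(u)-\mu(u'')\}\to0$$
by Cauchy–Schwarz and (14). This proves (15).

*Conclusion.* Put $r_i=u_i-\mu_i(u)$. The properties of $g$ give
$$|T_i(u')-T_i(u)|\le|\bar x_{ic}^\top\{\hat\beta(u')-\hat\beta(u)\}|+\|u_i'-u_i\|+\|\mu_i(u')-\mu_i(u)\|+\Omega_{L_k}+2\|r_i\|_\infty1\{\|r_i\|_\infty>L_k\}. \tag{16}$$
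By A2 and (14), the mean squares of the first four terms tend to zero on average over $i$.

Since $\|\bar\mu\|_n\le C$, only $o(k)$ areas have $\|\bar\mu_i\|_\infty>L_k/3$. In every other area, the square of the last term is at most
$$36\sum_j\big[u_{ij}^2\,1\{|u_{ij}|>L_k/3\}+\xi_{ij}^2\,1\{|\xi_{ij}|>L_k/3\}\big].$$
The average expectation of this bound tends to zero by (15). Markov's inequality gives the first assertion.

Under (8), the first and third terms of (16) are at most $C\|\mu(u')-\mu(u)\|_n$ for every $i$. Also $\|r_i\|\le\|u_i\|+C(1+\|u\|_n)$, so the $\|r_i\|^2$ are uniformly integrable over $i$ and $k$. If $\max_iE\|u_i'-u_i\|^2\to0$, every term of (16) then tends to zero in mean square, uniformly in $i$. ∎

### Proof of Lemma 6

A Gaussian matrix with independent standard entries and both dimensions at most $n$ has norm at most $3\sqrt n$, with probability tending to one. Hence, for some $C_1\ge1$ and with probability tending to one, the matrices of nonconstant sampled covariates and of their nonsampled means both have norm at most $C_1\sqrt n$. On this event $\|X\|\le2C_1\sqrt n$.

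Fix $\varepsilon\le1/4$, and let $b=(b_0,b_1)$ be a unit vector. If $\|b_1\|\le1/(4C_1)$, then on this event
$$\|Xb\|_1\ge n|b_0|-C_1n\|b_1\|\ge n/2 .$$
Otherwise, given the $\alpha_i$, the vector $Xb$ has density at most $(2C_1)^n$. The $\ell_1$ ball of radius $2\varepsilon n$ has volume at most $(4e\varepsilon)^n$, so
$$\Pr(\|Xb\|_1\le2\varepsilon n)\le(8eC_1\varepsilon)^n .$$

The unit sphere has an $\varepsilon/(2C_1)$-net with at most $(5C_1/\varepsilon)^p$ points. Since $p\le(1-c)n$, the union bound over this net tends to zero for small fixed $\varepsilon$. Passing from the net to the sphere gives $\|Xb\|_1\ge\varepsilon n\|b\|$ for all $b$, and hence $\|Xb\|\ge\varepsilon\sqrt n\|b\|$. Both inequalities of A2 follow with $K=2C_1/\varepsilon$. ∎

## References

Bickel, P. J. & Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Bickel, P. J. & Freedman, D. A. (1983). Bootstrapping regression models with many parameters. In *A Festschrift for Erich L. Lehmann*, 28–48. Wadsworth.

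Boente, G., Fraiman, R. & Yohai, V. J. (1987). Qualitative robustness for stochastic processes. *Ann. Statist.* 15, 1293–1312.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chambers, R., Chandra, H., Salvati, N. & Tzavidis, N. (2014). Outlier robust small area estimation. *J. R. Statist. Soc. B* 76, 47–69.

Chatterjee, S., Lahiri, P. & Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. *Ann. Statist.* 36, 1221–1245.

d'Orsi, T., Novikov, G. & Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. ICML*; arXiv:2009.14774.

El Karoui, N. & Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* 19; arXiv:1608.00696.

Evdokimov, K. & White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28, 925–932.

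Fellner, W. H. (1986). Robust estimation of variance components. *Technometrics* 28, 51–60.

Hall, P. & Maiti, T. (2006). Nonparametric estimation of mean-squared prediction error in nested-error regression models. *Ann. Statist.* 34, 1733–1750.

Jiongo, V. D., Haziza, D. & Duchesne, P. (2013). Controlling the bias of robust small-area estimators. *Biometrika* 100, 843–858.

Jiongo, V. D. & Nguimkeu, P. (2016). Bootstrapping mean squared errors of robust small area estimators. Manuscript.

Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334–351.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 69–76.

Lei, L., Bickel, P. J. & El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab. Theory Related Fields* 172, 983–1079.

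Lyubarskii, Y. & Vershynin, R. (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inform. Theory* 56, 3491–3501.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 445–446.

Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* 1, 257–275.

Rao, J. N. K. & Rao, J. S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

Sinha, S. K. & Rao, J. N. K. (2009). Robust small area estimation. *Canad. J. Statist.* 37, 381–399.
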